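\documentclass[onecolumn,journal,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Swap}{Swap}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\begin{document}

\title{Enclosing Stripes via Constraints Consensus:\\
Exact Bounds for One-Sided Planar Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
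\maketitle

\begin{abstract}
Notarstefano and Bullo apply constraints consensus to line formation on the premise that five points of a generic planar set determine its smallest enclosing stripe. No fixed number of points does so. We determine exactly how well $k$ of the points can represent the enclosing stripes of all directions. The error is the largest displacement of one side of a stripe, relative to the width of that stripe; this is the one-sided $\eps$-kernel error. For every $k\geq3$ the optimal worst-case error is $\sin^2\frac{\pi}{k+1}$ if $k$ is odd and $4\sin^2\frac{\pi}{2k+2}$ if $k$ is even. For five points it is $1/4$. We then show that constraints consensus, run with a suitable value function, comes within two points of this limit. For $k\geq6$ and inputs with no three collinear points, nodes that exchange $k$ points per message over any jointly strongly connected network agree in finite time on a set with error at most $\pi^2/k^2$.
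\end{abstract}

\section{Introduction}

This paper is about the accuracy that a network can reach by agreeing on a bounded number of its constraints. In the constraints consensus algorithm of Notarstefano and Bullo~\cite{NB}, each node holds one constraint and a small candidate set. It improves that set using the sets of its neighbors and its own constraint. The method is exact for abstract programs of bounded combinatorial dimension.

One application in~\cite{NB} is minimum-time line formation. It rests on the claim that the smallest enclosing stripe of generic planar points has combinatorial dimension five~\cite[Example~II.2(ii) and Appendix]{NB}. Regular polygons show that this dimension is unbounded (Remark~\ref{rem:five}), so a candidate set of fixed size can only be approximate. We ask how accurate $k$ points can be, and whether constraints consensus can find $k$ points that are so accurate. Since the optimal direction is not known in advance, we require the candidate set to approximate the enclosing stripe in every direction.

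Three bodies of earlier work bear on these questions. The first concerns $\eps$-kernels, introduced by Agarwal, Har-Peled and Varadarajan~\cite{AHV}. We use the one-sided definition of Agarwal, Phillips and Yu~\cite{APY}. Planar kernels of size $O(\eps^{-1/2})$ exist and this order is optimal~\cite{Chan,YAPV}; the underlying constructions go back to~\cite{Dudley,BI}. The same order of memory suffices in a data stream~\cite{AY}. Asymptotic constants are known for the approximation of a fixed smooth convex body~\cite{MV}. To our knowledge, neither the exact worst-case size of a planar kernel nor its leading constant has been determined.

The second concerns the minimum width alone. Gritzmann and Lassak~\cite{GL} and Lassak~\cite{Lassak} bound the width of polygons whose vertices may be placed anywhere in a convex body. When the vertices must be input points, one obtains Gr\"unbaum's enlargement problem for line transversals to congruent disks; see~\cite{JC} for four points and~\cite{Magazinov} for the conjecture on three. The closest exact result in form is the planar quantitative Steinitz theorem of Brass~\cite{Brass}, where a regular $(k+1)$-gon is also extremal. These results compare the chosen points with one Euclidean length, whereas a kernel is compared with a different width in each direction.

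The third supplies our tools. R\'enyi and Sulanke~\cite{RS} showed that affinely regular polygons maximize the product of the areas of the corner triangles, for a given total area. Lemma~\ref{lem:means} is an inequality of this kind. Its recurrence is a $Q$-system~\cite{KNS}, and geometric means over cyclic shifts were used for $2\times2$ minors by Ogranovich~\cite{Ogr}. Arya, da~Fonseca and Mount~\cite{AFM} used the product of primal and polar volumes in polytope approximation. The greedy successor map for circular arcs is standard~\cite{HT}. Growing a kernel by inserting poorly approximated points appears in~\cite{YAPV}.

We make two contributions. First, we determine the worst-case one-sided error of $k$-point planar kernels for every $k\geq3$ (Theorem~\ref{thm:exact}). The regular $(k+1)$-gon gives a lower bound for every algorithm that returns at most $k$ input points, and we prove that no point set of any size is worse. In particular, for $0<\eps<1$ the worst-case size of an $\eps$-kernel lies between $\pi/\sqrt\eps-2$ and $\pi/\sqrt\eps$.

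Second, we give a value function under which single-point exchanges nearly attain this bound. For $k\geq6$ and points with no three collinear, the resulting constraints consensus algorithm guarantees with $k$ points at least what any centralized method can guarantee with $k-2$ (Theorem~\ref{thm:algorithm}). On a fixed network, its completion time is linear in the diameter, up to a factor depending on $k$ and logarithmically on the spread of the input.

\subsubsection*{Paper organization}
Section~\ref{sec:setup} defines kernels and states the exact bound. Section~\ref{sec:polygons} develops two inequalities for polygons, and Section~\ref{sec:proof} uses them to prove the bound. Section~\ref{sec:consensus} presents the distributed algorithm, and Section~\ref{sec:line} applies it to line formation. The Appendix proves the estimates on the value function.

\subsubsection*{Notation}
For a nonempty compact $P\subset\R^2$ and a unit vector $u$, let $h_P(u)=\max_{p\in P}\ip{p}{u}$ and $w_P(u)=h_P(u)+h_P(-u)$. Thus $w_P(u)$ is the width of the narrowest stripe with normal $u$ that contains $P$. We write $u_\theta=(\cos\theta,\sin\theta)$. Polygons are convex and have nonempty interior. Their vertices are their extreme points, listed counterclockwise with cyclic indices. The polar of $D\subset\R^2$ is $D^\circ=\{y \mid \ip{x}{y}\leq1 \text{ for all } x\in D\}$.

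\section{Stripes and kernels}\label{sec:setup}

In this section we define the error of a candidate set, present the extremal example and state the first main result.

\subsection{Problem setup and examples}

\begin{definition}[One-sided kernel]
Let $P\subset\R^2$ be finite. A nonempty $S\subseteq P$ is an \emph{$\eps$-kernel} of $P$ if
\[
 h_P(u)-h_S(u)\leq\eps\,w_P(u)\qquad\text{for every unit vector } u .
\]
We let $\eps_k$ be the smallest $\eps$ such that every nonempty finite planar set has an $\eps$-kernel with at most $k$ points.
\end{definition}

For $m\geq3$, define
\[
 \rho_m=\begin{cases}
 \sin^2(\pi/m), & m \text{ even},\\
 4\sin^2(\pi/(2m)), & m \text{ odd}.
 \end{cases}
\]
The inequalities $x-x^3/6\leq\sin x\leq2\sin(x/2)<x$ at $x=\pi/m$ give
\begin{equation}\label{eq:rho}
 \frac{\pi^2}{(m+1)^2}\leq\rho_m<\frac{\pi^2}{m^2}.
\end{equation}

\begin{example}[Regular polygons]\label{ex:regular}
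Let $P$ be the vertex set of a regular $m$-gon on the unit circle, and let $S$ omit a vertex $p$. In the direction $u=p$ we have $h_P(u)-h_S(u)\geq1-\cos(2\pi/m)$. The width $w_P(u)$ is $2$ for even $m$ and $1+\cos(\pi/m)$ for odd $m$. In both cases the quotient is at least $\rho_m$. Hence $\eps_k\geq\rho_{k+1}$.
\end{example}

\begin{remark}[Five points do not determine the smallest stripe]\label{rem:five}
For odd $m$, the set above has minimum width $1+\cos(\pi/m)$. Deleting any vertex reduces it to at most $\cos(2\pi/m)+\cos(\pi/m)$. The decrease stays strict under a small perturbation that makes the point-to-line distances distinct, as the genericity assumption in~\cite{NB} intends. The only basis of the perturbed set then consists of all $m$ points. This is an instance of the classical failure of Helly's theorem for line transversals~\cite{Santalo}. It does not affect the convergence theorem of~\cite{NB} for programs of bounded dimension.
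\end{remark}

\subsection{The exact bound}

\begin{theorem}[Worst-case error of $k$ points]\label{thm:exact}
For every $k\geq3$ we have $\eps_k=\rho_{k+1}$.
\end{theorem}

For example, $\eps_3=1/2$, $\eps_4=(3-\sqrt5)/2$ and $\eps_5=1/4$.

\begin{corollary}[Worst-case kernel size]\label{cor:size}
For $0<\eps<1$, let $s(\eps)$ be the least $k$ such that every nonempty finite planar set has an $\eps$-kernel with at most $k$ points. Then $s(\eps)=\min\{k\geq3\mid\rho_{k+1}\leq\eps\}$, and
\[
 \frac{\pi}{\sqrt\eps}-2\leq s(\eps)<\frac{\pi}{\sqrt\eps}.
\]
\end{corollary}
\begin{proof}
Since $\rho_3=1$, at least three points are needed. The formula then follows from Theorem~\ref{thm:exact}. The left inequality in~\eqref{eq:rho} gives the lower bound. The right one shows that $k=\lceil\pi/\sqrt\eps\rceil-1$ suffices.
\end{proof}

\begin{remark}[The two-sided definition]\label{rem:two}
The definition in~\cite{AHV} asks that $w_S\geq(1-\eps)w_P$. Such a set is an $\eps$-kernel in our sense, and every $(\eps/2)$-kernel in our sense is such a set. The worst-case two-sided size therefore lies between $s(\eps)$ and $s(\eps/2)$. We do not determine it exactly.
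\end{remark}

\section{Two inequalities for polygons}\label{sec:polygons}

The first inequality settles sets of exactly $k+1$ points. The second relates heights in different directions and is used both for larger sets and for the algorithm.

\subsection{Deleting one vertex}

Let $p_1,\dots,p_m$, with $m\geq4$, be the vertices of a polygon. Write $[a,b,c]=\det(p_b-p_a,p_c-p_a)$, which is positive when $a,b,c$ are distinct and in cyclic order. Define
\[
 g_j=\Big(\prod_{i=1}^m[i,i+1,i+j]\Big)^{1/m},\qquad 2\leq j\leq m-1,
\]
and let $r_j$ be the same quantity for a fixed regular $m$-gon. Note that $g_{m-1}=g_2$ and $r_{m-1}=r_2$. We use the superadditivity of the geometric mean: for positive $x_i$ and $y_i$,
\begin{equation}\label{eq:gm}
 \Big(\prod_i(x_i+y_i)\Big)^{1/m}\geq\Big(\prod_ix_i\Big)^{1/m}+\Big(\prod_iy_i\Big)^{1/m}.
\end{equation}

\begin{lemma}\label{lem:means}
For $2\leq j\leq m-1$ we have $g_j/r_j\geq g_2/r_2$.
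\end{lemma}
\begin{proof}
Any four planar vectors satisfy
\[
 \det(a,c)\det(b,d)=\det(a,b)\det(c,d)+\det(a,d)\det(b,c).
\]
Let $3\leq j\leq m-2$. Place the origin at $p_{i+1}$ and take $(a,b,c,d)=(p_{i+2},p_{i+j},p_{i+j+1},p_i)$. The identity becomes
\begin{align*}
 [i,i+1,i+j]\,[i+1,i+2,i+j+1]
 ={}&[i,i+1,i+j+1]\,[i+1,i+2,i+j]\\
 &+[i,i+1,i+2]\,[i+j,i+j+1,i+1].
\end{align*}
All six factors are positive. Taking geometric means over $i$ and using~\eqref{eq:gm}, we obtain
\[
 g_j^2\geq g_{j+1}g_{j-1}+g_2\,g_{m+1-j}.
\]
For the regular polygon no factor depends on $i$, so the $r_j$ satisfy this relation with equality.

Let $x=\min_j g_j/r_j>0$, and suppose that $x<g_2/r_2$. The minimum is then attained at some $j$ with $3\leq j\leq m-2$. For that $j$,
\[
 x^2r_j^2=g_j^2\geq g_{j+1}g_{j-1}+g_2g_{m+1-j}
 >x^2\big(r_{j+1}r_{j-1}+r_2r_{m+1-j}\big)=x^2r_j^2,
\]
which is a contradiction.
\end{proof}

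\begin{proposition}[A dispensable vertex]\label{prop:delete}
Let $Q$ be the vertex set of an $m$-gon, $m\geq4$. There is a vertex $p$ such that $Q\setminus\{p\}$ is a $\rho_m$-kernel of $Q$.
\end{proposition}
\begin{proof}
Let $l=\lfloor m/2\rfloor$. The diagonal $p_ip_{i+l}$ meets the segment $p_{i-1}p_{i+1}$ at a point $z_i=(1-t_i)p_i+t_ip_{i+l}$. The number $1/t_i$ is the area of the quadrilateral $p_{i-1}p_ip_{i+1}p_{i+l}$ divided by that of the triangle $p_{i-1}p_ip_{i+1}$:
\[
 \frac1{t_i}=\frac{[i-1,i,i+l]+[i,i+1,i+l]}{[i-1,i,i+1]}.
\]
In the regular polygon, $t_i=(1-\cos(2\pi/m))/(1-\cos(2\pi l/m))=\rho_m$. By~\eqref{eq:gm} and Lemma~\ref{lem:means},
\[
 \Big(\prod_i\frac1{t_i}\Big)^{1/m}\geq\frac{g_{l+1}+g_l}{g_2}\geq\frac{r_{l+1}+r_l}{r_2}=\frac1{\rho_m}.
\]
Hence $t_i\leq\rho_m$ for some $i$. Put $S=Q\setminus\{p_i\}$. Since $z_i\in\conv S$, every unit vector $u$ satisfies
\[
 \ip{p_i}{u}-h_S(u)\leq\ip{p_i-z_i}{u}=t_i\ip{p_i-p_{i+l}}{u}\leq\rho_m w_Q(u).\qedhere
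\]
\end{proof}

\subsection{Edge weights and angular measure}\label{sec:weights}

Let $K$ be a polygon and let $D=K-K$ be its difference body. Write $w(\theta)=w_K(u_\theta)$. This function has period $\pi$. It is the support function of $D$, and $1/w$ is the radial function of $D^\circ$. For an edge vector $e$ of $K$ with outer normal angle $\theta_e$, and for angles $\theta\leq\psi$, define
\[
 A_e=\|e\|\,w(\theta_e),\qquad
 \mu(\theta,\psi)=\mu(\psi,\theta)=\int_\theta^\psi\frac{d\vartheta}{w(\vartheta)^2}.
\]
The boundary of $D$ consists of translates of the edges $\pm e$, lying on lines at distance $w(\theta_e)$ from the origin. Together with the polar formula for area, this gives
\begin{equation}\label{eq:totals}
 \sum_eA_e=\area(D),\qquad \mu(\theta,\theta+\pi)=\area(D^\circ).
\end{equation}
The planar Blaschke--Santal\'o inequality~\cite{Schneider} states that every origin-symmetric convex body $D\subset\R^2$ satisfies
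\begin{equation}\label{eq:BS}
 \area(D)\area(D^\circ)\leq\pi^2.
\end{equation}

\begin{lemma}\label{lem:sector}
For all angles $\theta,\psi$ and every edge $e$,
\[
 \frac{|\sin(\psi-\theta)|}{w(\theta)w(\psi)}\leq\mu(\theta,\psi)
 \qquad\text{and}\qquad
 \frac{|\ip{e}{u_\psi}|}{w(\psi)}\leq A_e\,\mu(\theta_e,\psi).
\]
\end{lemma}
\begin{proof}
By symmetry and periodicity, it suffices to prove the first inequality for $0\leq\psi-\theta<\pi$. Its left side is twice the area of the triangle with vertices $0$, $u_\theta/w(\theta)$ and $u_\psi/w(\psi)$. Its right side is twice the area of the sector of $D^\circ$ that contains this triangle. The second inequality follows because $|\ip{e}{u_\psi}|=\|e\|\,|\sin(\psi-\theta_e)|$.
\end{proof}

\section{Proof of the exact bound}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By Example~\ref{ex:regular}, only the upper bound remains. Put $\eps=\rho_{k+1}<1$. We may assume that $P$ is the vertex set of a polygon $K$ with $n>k$ vertices.

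For $k=3$, let $S$ span a triangle of largest area in $P$. Then $P$ lies in the triangle whose edge midpoints are the points of $S$. If $\ip{\cdot}{u}$ takes the values $a\geq b\geq c$ on $S$, it follows that $h_P(u)\leq a+b-c$. So $d=h_P(u)-a$ satisfies $d\leq a-c$, and $w_P(u)\geq d+(a-c)\geq2d$. Thus $S$ is a $\frac12$-kernel.

Now let $k\geq4$, and suppose that $P$ has no $\eps$-kernel with at most $k$ points. We reach a contradiction in three steps.

\emph{First, we extract a periodic family of caps.} Index the vertices by $\Z$, with $p_{i+n}=p_i$. The \emph{cap} of a unit vector $u$ is the set of vertices $p$ with $\ip{p}{u}\geq h_P(u)-\eps w_P(u)$. It is a nonempty proper set of consecutive vertices. We identify it with each of the corresponding intervals of integers, which differ by multiples of $n$. A subset of $P$ is an $\eps$-kernel exactly when it meets every cap. Define
\[
 f(j)=\min\{\max C\mid C\text{ is a cap with }\min C>j\}.
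\]
This map is nondecreasing and satisfies $f(j)>j$ and $f(j+n)=f(j)+n$. No cap lies strictly between $j$ and $f(j)$. If $f^k(j)\geq j+n$, the vertices with indices $j,f(j),\dots,f^{k-1}(j)$ would therefore meet every cap. Hence $f^k(j)<j+n$ for all $j$.

The map induced by $f$ on $\Z/n\Z$ has a cycle, say of length $N$. List the integers whose residues lie on this cycle in increasing order as $(j_t)_{t\in\Z}$, so that $j_{t+N}=j_t+n$. On this set $f$ is an increasing bijection. Therefore $f(j_t)=j_{t+q}$ for some fixed $q\geq1$. We conclude that
\begin{equation}\label{eq:N}
 N\geq qk+1,
\end{equation}
and that for each $t$ some cap $C_t$ is contained in $\{j_t+1,\dots,j_{t+q}\}$.

\emph{Second, we exclude $q=1$.} In this case $C_1,\dots,C_{k+1}$ are pairwise disjoint sets of vertices. Let $v_t$ be a direction whose cap is $C_t$, and let $y_t\in C_t$ maximize $\ip{\cdot}{v_t}$ over $P$. The set $Q=\{y_1,\dots,y_{k+1}\}$ is the vertex set of a $(k+1)$-gon. For $s\neq t$ we have $y_s\notin C_t$, so
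\[
 \ip{y_t-y_s}{v_t}>\eps w_P(v_t)\geq\eps w_Q(v_t).
\]
Thus no proper subset of $Q$ is an $\eps$-kernel of $Q$. This contradicts Proposition~\ref{prop:delete}.

\emph{Third, we exclude $q\geq2$.} Let $e_i=p_{i+1}-p_i$ and $A_i=A_{e_i}$. Choose the normal angles $\theta_i$ of these edges to be increasing, with $\theta_{i+n}=\theta_i+2\pi$. Fix $t$ and write $C_t=\{a,\dots,b\}$. Let $u_\psi$ be a direction whose cap is $C_t$, and let $p_v$, with $a\leq v\leq b$, be extreme in that direction. We may take $\psi\in[\theta_{v-1},\theta_v]$. Neither $p_{a-1}$ nor $p_{b+1}$ is in the cap, so Lemma~\ref{lem:sector} gives
\begin{align*}
 \eps&<\frac{\ip{p_v-p_{a-1}}{u_\psi}}{w(\psi)}\leq\Big(\sum_{i=a-1}^{v-1}A_i\Big)\mu(\theta_{a-1},\psi),\\
 \eps&<\frac{\ip{p_v-p_{b+1}}{u_\psi}}{w(\psi)}\leq\Big(\sum_{i=v}^{b}A_i\Big)\mu(\psi,\theta_b).
\end{align*}
Two nonnegative numbers with product greater than $\eps$ have sum greater than $2\sqrt\eps$. Since $j_t\leq a-1$ and $b\leq j_{t+q}$, we obtain
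\[
 4\sqrt\eps<\sum_{i=j_t}^{j_{t+q}}A_i+\mu(\theta_{j_t},\theta_{j_{t+q}}).
\]
Sum this over $t=1,\dots,N$. Each edge is counted at most $q+1$ times, and the angular intervals cover the circle $q$ times. By~\eqref{eq:totals},
\[
 4N\sqrt\eps<(q+1)\area(D)+2q\area(D^\circ).
\]
Scaling $P$ does not change the caps, so we may assume that the two terms on the right are equal. By~\eqref{eq:BS}, their sum is then at most $2\pi\sqrt{2q(q+1)}$. With~\eqref{eq:N}, this yields
\begin{equation}\label{eq:last}
 \sqrt\eps<\frac{\pi\sqrt{q(q+1)/2}}{qk+1}\leq\frac{\sqrt3\,\pi}{2k+1}.
\end{equation}
The last step holds because the derivative of $q(q+1)/(qk+1)^2$ in $q$ has the sign of $2q+1-kq<0$.

For $k=4$, the right side of~\eqref{eq:last} is below $0.605$, while $\sqrt{\rho_5}>0.618$. For $k\geq5$, put $x=\pi/(k+1)\leq\pi/6$. Then
\[
 \frac{\sqrt{\rho_{k+1}}}{x}\geq\frac{\sin x}{x}\geq\frac3\pi>\frac{6\sqrt3}{11}\geq\frac{\sqrt3\,(k+1)}{2k+1}.
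\]
Both cases contradict~\eqref{eq:last}.
\end{proof}

\section{Constraints consensus for kernels}\label{sec:consensus}

The preceding proof uses the entire point set. In this section we obtain almost the same error from exchanges that involve only one candidate set and one further point.

\subsection{Problem statement}

We use the synchronous network model of~\cite{NB}. There are $n\geq3$ nodes, and node $i$ holds a point $p_i$. The points of $P=\{p_1,\dots,p_n\}$ are distinct and no three are collinear. In round $t$, messages travel along the edges of a digraph $\mathcal G(t)$. The network is \emph{jointly strongly connected} if $\bigcup_{\tau\geq t}\mathcal G(\tau)$ is strongly connected for every $t$.

Fix $k\geq6$ and put $\eps=\pi^2/k^2$. The nodes must agree on an $\eps$-kernel of $P$ with at most $k$ points.

\subsection{Value function and primitives}

For a set $B$ whose convex hull is a polygon $K$, define
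\begin{equation}\label{eq:value}
 \phi(B)=2\area(K)+\frac{\pi^2}{\area\big((K-K)^\circ\big)}.
\end{equation}
Put $\phi(B)=0$ if $B$ has one or two points. The function $\phi$ is nondecreasing under inclusion. An invertible affine map multiplies it by the absolute value of its determinant. The first term detects flat corners and the second detects sharp ones.

\begin{lemma}[Cutting a corner]\label{lem:corner}
Let $K$ be a polygon, scaled so that $\area((K-K)^\circ)=\pi$.
\begin{enumerate}
\item If $K$ has $m\geq4$ vertices, the hull $K'$ of some $m-1$ of them satisfies
\[
 \phi(K)-\phi(K')\leq\frac{4\pi^3}{m(m^2-\pi^2)}.
\]
\item Let $0<t<1$, let $u$ be a unit vector, and let $K'=\{x\in K\mid\ip{x}{u}\leq h_K(u)-t\,w_K(u)\}$. If $K'$ contains all vertices of $K$ but one, then
\[
 \phi(K)-\phi(K')\geq4t^{3/2}-\frac\pi2t^2 .
\]
\end{enumerate}
\end{lemma}

The proof is in the Appendix. The algorithm uses the following two primitives on a nonempty set $B\subseteq P$ with at most $k$ points.
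\begin{enumerate}
\item \emph{Violation test:} a point $p$ \emph{violates} $B$ if $\ip{p}{u}-h_B(u)>\eps\,w_{B\cup\{p\}}(u)$ for some $u$. With $K=\conv(B\cup\{p\})$, this says that $p\notin\conv B+\eps(K-K)$.
\item \emph{Exchange:} let $V$ be the set of extreme points of $B\cup\{p\}$. If $V$ has at most $k$ points, then $\Swap(B,p)=V$. Otherwise $\Swap(B,p)$ is a $k$-point subset of $V$ with the largest value of $\phi$.
\end{enumerate}
If $B$ has one or two points, every other point $p$ of $P$ violates it, and $\Swap(B,p)=B\cup\{p\}$.

\begin{lemma}[Progress]\label{lem:progress}
There is an absolute constant $c>0$ such that, if $B$ has at least three points and $p$ violates $B$, then
\[
 \phi(\Swap(B,p))\geq(1+c/k^4)\,\phi(B).
\]
\end{lemma}
\begin{proof}
Scale $K=\conv(B\cup\{p\})$ as in Lemma~\ref{lem:corner}. Let $u$ witness the violation and let $K'=\{x\in K\mid\ip{x}{u}\leq h_B(u)\}$. This polygon contains $B$, and Lemma~\ref{lem:corner}(ii) applies to it with some $t\in(\eps,1)$. The bound given there is increasing on $[0,1]$. Hence
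\[
 \phi(K)-\phi(B)\geq4\eps^{3/2}-\frac\pi2\eps^2=4\pi^3\,\frac{k-\pi^2/8}{k^4}.
\]
Put $R=(k+1)((k+1)^2-\pi^2)$. If $K$ has at most $k$ vertices, the exchange keeps the value $\phi(K)$. Otherwise, by Lemma~\ref{lem:corner}(i), it loses at most $4\pi^3/R$ from that value. Using $\pi^2<10$, we get
\[
 \phi(\Swap(B,p))-\phi(B)\geq4\pi^3\,\frac{(k-\pi^2/8)R-k^4}{k^4R}
 \geq\frac{\pi^3}{k^4}\cdot\frac{7k^3-43k^2-k+45}{R}.
\]
The last numerator equals $3$ at $k=6$ and is positive for $k\geq7$. Its quotient by $R$ tends to $7$, so this quotient has a positive lower bound over all $k\geq6$. Finally, \eqref{eq:BS} gives $\area(K)\leq\area(K-K)\leq\pi$, and so $\phi(B)\leq\phi(K)\leq3\pi$.
\end{proof}

\subsection{The algorithm}

Order the candidate sets first by $\phi$, then by cardinality, and then lexicographically by their sorted coordinates. Denote this total order by $\preceq$.

\begin{quote}
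\emph{Kernel consensus algorithm:} Node $i$ stores its point $p_i$ and a candidate set $B^{[i]}$, initially $\{p_i\}$. In each round it (i) sends $B^{[i]}$ to its out-neighbors; (ii) selects the $\preceq$-largest set $B$ among its own set and those received; and (iii) sets $B^{[i]}:=\Swap(B,p_i)$ if $p_i$ violates $B$, and $B^{[i]}:=B$ otherwise.
\end{quote}

Step (iii) is the constraint re-examination of~\cite{NB}. Each message contains at most $k$ points, and each node keeps at most $k+1$ points between rounds.

\subsection{Algorithm analysis}

Let $\sigma$ be the ratio of the largest to the smallest area of a triangle spanned by $P$.

\begin{theorem}[Correctness and near-optimality]\label{thm:algorithm}
Let $k\geq6$, and let $P$ consist of $n\geq3$ distinct points with no three collinear. The following statements hold.
\begin{enumerate}
\item On every jointly strongly connected network, all candidate sets become equal and constant in finite time. The common set is a $(\pi^2/k^2)$-kernel of $P$.
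\item On a fixed strongly connected digraph of diameter at most $\Delta$, this takes $O(k^4\Delta\log(4\sigma))$ rounds. A node may halt once its set has been unchanged for $2\Delta+1$ rounds.
\item No method that returns at most $k-2$ input points can guarantee an error below $\pi^2/k^2$ on all such inputs.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Every exchange strictly increases the candidate set in the order $\preceq$. This follows from Lemma~\ref{lem:progress} for sets of at least three points, and from cardinality for smaller sets. Each sequence $B^{[i]}(t)$ is therefore nondecreasing in a finite ordered set, and is eventually constant. If an edge $(i,j)$ is used after all sequences have become constant, then $B^{[i]}\preceq B^{[j]}$. Joint strong connectivity makes all the limits equal to one set $B$. No $p_i$ violates $B$, since node $i$ would otherwise change its set. Thus, for all $i$ and $u$,
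\[
 \ip{p_i}{u}-h_B(u)\leq\eps\,w_{B\cup\{p_i\}}(u)\leq\eps\,w_P(u).
\]

(ii) Divide time into phases of $2\Delta+1$ rounds. Let $B^*$ be the largest set in the network at the start of a phase. After $\Delta$ rounds, every node holds a set at least as large as $B^*$. Suppose that no exchange occurs in the remaining $\Delta+1$ rounds. Then one set spreads to all nodes and passes every violation test, so the algorithm has converged.

Otherwise, some set $B\succeq B^*$ undergoes an exchange. After at most two such phases, the largest set has at least three points. By Lemma~\ref{lem:progress}, each further such phase multiplies the largest value by at least $1+c/k^4$. On triangles, $\phi$ is proportional to area. Also, $P$ lies in a triangle with four times the largest area spanned by $P$, as in the case $k=3$ of Theorem~\ref{thm:exact}. The positive values of $\phi$ on subsets of $P$ thus differ by a factor of at most $4\sigma$. This bounds the number of phases by $O(k^4\log(4\sigma))$.

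For halting we argue as in~\cite{NB}. Suppose that node $i$ holds $B$ from time $t$ to time $t+2\Delta+1$. For every node $j$,
\[
 B\preceq B^{[j]}(t+\Delta)\preceq B^{[j]}(t+\Delta+1)\preceq B^{[i]}(t+2\Delta+1)=B .
\]
The network has therefore reached a fixed point.

(iii) The regular $(k-1)$-gon has no three collinear vertices. By Example~\ref{ex:regular} and~\eqref{eq:rho}, it forces an error of at least $\rho_{k-1}\geq\pi^2/k^2$.
\end{proof}

\section{Application to line formation}\label{sec:line}

Robots with a common speed bound reach a line $\ell$ in a time proportional to their largest distance from it. The best line is the midline of the smallest enclosing stripe of their initial positions. Kernel consensus approximates this optimum with candidate sets whose size does not depend on the number of robots.

\begin{corollary}[Near-optimal target line]
Under the assumptions of Theorem~\ref{thm:algorithm}(i), let $\ell_B$ be the midline of a smallest stripe enclosing the final set $B$. Then
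\[
 \max_{p\in P}\dist(p,\ell_B)\leq\frac{1}{1-2\pi^2/k^2}\;\min_\ell\max_{p\in P}\dist(p,\ell).
\]
\end{corollary}
\begin{proof}
Let $u$ be normal to $\ell_B$. The kernel property at $u$ and $-u$ gives $w_P(u)\leq w_B(u)/(1-2\eps)$. The distance from any point of $P$ to $\ell_B$ is therefore at most
\[
 \frac{w_B(u)}2+\eps\,w_P(u)\leq\frac{w_B(u)}{2(1-2\eps)}.
\]
Finally, $w_B(u)=\min_vw_B(v)\leq\min_vw_P(v)$, and the last quantity is twice the optimal distance.
\end{proof}

Suppose that the robots know $n$, start with a connected communication graph, and remain still until they halt. They then select $\ell_B$ by a common rule and move straight to it. The waiting time does not depend on their speed. As the speed tends to zero, which is the regime considered in~\cite{NB}, their formation time is thus asymptotically within the factor above of the minimum. We do not claim that this factor is optimal for line formation itself.

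\section{Conclusions}

A bounded candidate set cannot always determine the smallest enclosing stripe. With one-sided relative error over all directions, the best that $k\geq3$ input points can guarantee is exactly what they achieve on the regular $(k+1)$-gon. For $k\geq6$ and points with no three collinear, constraints consensus with the value~\eqref{eq:value} needs at most two points more than this limit requires.

Two questions remain open. One is whether the same formula holds for the two-sided error of Remark~\ref{rem:two}. The other is whether some value function lets single-point exchanges attain $\eps_k$ exactly for every $k$.

\appendix

\subsection*{Proof of Lemma~\ref{lem:corner}}

We use the notation of Section~\ref{sec:weights} for $K$. By the scaling and~\eqref{eq:BS}, we have $\area(D^\circ)=\pi$ and $\area(D)\leq\pi$.

In both statements, $K'$ arises by removing a triangle $pab$. Here $p$ is a vertex, and $a$ and $b$ lie on its two edges $e$ and $e'$, respectively. Let the normal angles of these edges be $\theta<\theta'<\theta+\pi$. The support function changes only for $\vartheta\in[\theta,\theta']$, where it decreases by
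\[
 d(\vartheta)=\min\{\ip{p-a}{u_\vartheta},\ip{p-b}{u_\vartheta}\}.
\]
It does not change in the opposite directions. The area of the polar of the difference body therefore increases by
\[
 \delta=\int_\theta^{\theta'}\big((w-d)^{-2}-w^{-2}\big)\,d\vartheta ,
\]
and
\begin{equation}\label{eq:loss}
 \phi(K)-\phi(K')=2\area(pab)+\frac{\pi\delta}{\pi+\delta}.
\end{equation}

\emph{Statement (i).} Put $\alpha=\pi/m<1$. At each vertex, write $A=A_e$, $A'=A_{e'}$ and $\beta=\mu(\theta,\theta')$. By~\eqref{eq:totals}, the sum of $A+A'+\beta$ over all vertices is $2\area(D)+2\area(D^\circ)\leq4\pi$. Choose a vertex $p$ with $A+A'+\beta\leq4\alpha$, and let $a$ and $b$ be its neighbors. Then
\[
 \tau:=\frac{AA'\beta}{A+A'}\leq\frac{(A+A')\beta}{4}\leq\alpha^2 .
\]
By Lemma~\ref{lem:sector},
\[
 2\area(pab)=\|e\|\,\|e'\|\sin(\theta'-\theta)\leq AA'\beta=(A+A')\tau .
\]
In the variable $y=\mu(\theta,\vartheta)$, the same lemma gives $d/w\leq\eta(y):=\min\{Ay,A'(\beta-y)\}$. The function $\eta$ rises linearly from $0$ to $\tau$ and then falls linearly to $0$. Hence
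\[
 \delta\leq\int_0^\beta\big((1-\eta(y))^{-2}-1\big)\,dy=\frac{\beta\tau}{1-\tau}.
\]
By~\eqref{eq:loss}, the loss in value is at most
\[
 (A+A'+\beta)\frac{\tau}{1-\tau}\leq\frac{4\alpha^3}{1-\alpha^2}=\frac{4\pi^3}{m(m^2-\pi^2)}.
\]

\emph{Statement (ii).} Write $u=u_\psi$ with $\theta<\psi<\theta'$, and define
\[
 T_1=\frac{\sin(\psi-\theta)}{w(\theta)w(\psi)},\qquad
 T_2=\frac{\sin(\theta'-\psi)}{w(\psi)w(\theta')},\qquad T=T_1+T_2 .
\]
Lemma~\ref{lem:sector} gives $T\leq\mu(\theta,\theta')\leq\pi$. We bound the two terms of~\eqref{eq:loss} separately.

First, let $\lambda$ be the linear function of $u_\vartheta$ that agrees with $w$ at $\theta$ and $\psi$. Support functions are sublinear, so $w\leq\lambda$ on $[\theta,\psi]$. On this interval $d=\ip{p-a}{u_\vartheta}$ is also linear, with $d(\theta)=0$ and $d(\psi)=t\,w(\psi)$. The integrand defining $\delta$ is nonincreasing in $w$. Moreover, every linear function $g$ that is positive on the interval satisfies $\int_\theta^\psi g^{-2}\,d\vartheta=\sin(\psi-\theta)/(g(\theta)g(\psi))$. The interval therefore contributes to $\delta$ at least
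\[
 \int_\theta^\psi\big((\lambda-d)^{-2}-\lambda^{-2}\big)\,d\vartheta=\frac{T_1}{1-t}-T_1 .
\]
The same argument applies to $[\psi,\theta']$, so $\delta\geq Tt/(1-t)$. Since $T\leq\pi$,
\begin{equation}\label{eq:polar}
 \frac{\pi\delta}{\pi+\delta}\geq\frac{\pi Tt}{\pi(1-t)+Tt}\geq Tt .
\end{equation}

Second, regard $u$ as vertical. For $s\in[0,1]$, consider the horizontal line at depth $s\,w(\psi)$ below $p$. The lines through $e$ and $e'$ cut from it a segment of length $sW$, for some constant $W$. This segment consists of a gap of length $L_1(s)$ next to the line through $e$, a chord of $K$ of length $c(s)$, and a gap of length $L_2(s)$ next to the line through $e'$. Each $L_i$ is convex, nonnegative and zero at $s=0$. Each is therefore nondecreasing.

The enclosing stripes of $K$ parallel to $e$ and $e'$ have horizontal cross-sections of lengths
\[
 W_i=\max_s\big(L_i(s)+c(s)\big)=\frac1{T_i\,w(\psi)},\qquad i=1,2 .
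\]
Let these maxima be attained at $s_1$ and $s_2$, and let $c^*=\max_sc(s)$. By symmetry we may assume that $s_1\leq s_2$. Then
\[
 W_1+W_2\leq c^*+L_1(s_2)+L_2(s_2)+c(s_2)\leq c^*+W .
\]
The body $D$ contains a horizontal segment of length $2c^*$ centered at the origin, and points at heights $\pm w(\psi)$. Hence $2c^*w(\psi)\leq\area(D)\leq\pi$. The triangle $pab$ has base $tW$ and height $t\,w(\psi)$, so
\begin{equation}\label{eq:primal}
 2\area(pab)=t^2W\,w(\psi)\geq t^2\Big(\frac1{T_1}+\frac1{T_2}-\frac\pi2\Big)\geq t^2\Big(\frac4T-\frac\pi2\Big).
\end{equation}
Adding~\eqref{eq:polar} and~\eqref{eq:primal}, and using $Tt+4t^2/T\geq4t^{3/2}$, proves statement (ii). \qed

\begin{thebibliography}{99}

\bibitem{NB} G. Notarstefano and F. Bullo, ``Distributed abstract optimization via constraints consensus: Theory and applications,'' arXiv:0910.5816, 2009. All references are to the arXiv text.

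\bibitem{AHV} P. K. Agarwal, S. Har-Peled, and K. R. Varadarajan, ``Approximating extent measures of points,'' \emph{J. ACM}, vol.~51, 2004.

\bibitem{APY} P. K. Agarwal, J. M. Phillips, and H. Yu, ``Stability of $\eps$-kernels,'' in \emph{Proc. European Symposium on Algorithms}, 2010.

\bibitem{Chan} T. M. Chan, ``Faster core-set constructions and data-stream algorithms in fixed dimensions,'' \emph{Comput. Geom.}, vol.~35, 2006.

\bibitem{YAPV} H. Yu, P. K. Agarwal, R. Poreddy, and K. R. Varadarajan, ``Practical methods for shape fitting and kinetic data structures using coresets,'' \emph{Algorithmica}, vol.~52, 2008.

\bibitem{Dudley} R. M. Dudley, ``Metric entropy of some classes of sets with differentiable boundaries,'' \emph{J. Approx. Theory}, vol.~10, 1974.

\bibitem{BI} E. M. Bronshteyn and L. D. Ivanov, ``The approximation of convex sets by polyhedra,'' \emph{Siberian Math. J.}, vol.~16, 1975.

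\bibitem{AY} P. K. Agarwal and H. Yu, ``A space-optimal data-stream algorithm for coresets in the plane,'' in \emph{Proc. Symposium on Computational Geometry}, 2007.

\bibitem{MV} D. E. McClure and R. A. Vitale, ``Polygonal approximation of plane convex bodies,'' \emph{J. Math. Anal. Appl.}, vol.~51, 1975.

\bibitem{GL} P. Gritzmann and M. Lassak, ``Estimates for the minimal width of polytopes inscribed in convex bodies,'' \emph{Discrete Comput. Geom.}, vol.~4, pp.~627--635, 1989.

\bibitem{Lassak} M. Lassak, ``Approximation of convex bodies by polytopes with respect to minimal width and diameter,'' arXiv:1703.10110, 2017.

\bibitem{JC} J. Jer\'onimo-Castro, ``Line transversals to translates of unit discs,'' \emph{Discrete Comput. Geom.}, vol.~37, 2007.

\bibitem{Magazinov} A. Magazinov, ``On a conjecture by Eckhoff and Dolnikov concerning line transversals to Euclidean disks,'' arXiv:1710.11073, 2017.

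\bibitem{Brass} P. Brass, ``On the quantitative Steinitz theorem in the plane,'' \emph{Discrete Comput. Geom.}, vol.~17, 1997.

\bibitem{RS} A. R\'enyi and R. Sulanke, ``\"Uber die konvexe H\"ulle von $n$ zuf\"allig gew\"ahlten Punkten,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, vol.~2, 1963.

\bibitem{KNS} A. Kuniba, T. Nakanishi, and J. Suzuki, ``$T$-systems and $Y$-systems in integrable systems,'' \emph{J. Phys. A}, vol.~44, 2011.

\bibitem{Ogr} V. Ogranovich, arXiv preprint on minimizing the ratio of Pl\"ucker coordinates over the totally positive Grassmannian of planes (cited from memory, for attribution only).

\bibitem{AFM} S. Arya, G. D. da Fonseca, and D. M. Mount, ``Polytope approximation and the Mahler volume,'' in \emph{Proc. ACM--SIAM Symposium on Discrete Algorithms}, 2012.

\bibitem{HT} W.-L. Hsu and K.-H. Tsai, ``Linear time algorithms on circular-arc graphs,'' \emph{Inform. Process. Lett.}, vol.~40, 1991.

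\bibitem{Santalo} L. A. Santal\'o, ``Un teorema sobre conjuntos de paralelep\'ipedos de aristas paralelas,'' \emph{Publ. Inst. Mat. Univ. Nac. Litoral}, vol.~2, 1940.

\bibitem{Schneider} R. Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed. Cambridge University Press, 2014.

\end{thebibliography}

\end{document}
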